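# A short proof of Kutin's extensions to McDiarmid's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kutin (2002) proved two concentration inequalities for functions of independent variables whose one-coordinate differences are small with high probability. The first assumes that most inputs are insensitive to every change of one coordinate. The second, which was much harder to prove, assumes only that a random input is usually insensitive to a random change.

We prove both by one short argument. We discard the large differences before forming the martingale. By symmetry, what remains is still a martingale, and Azuma's inequality applies to it. Markov's inequality handles the discarded part. A few more lines give the general forms of both theorems.

## 1 Introduction

How much of McDiarmid's inequality survives if its hypothesis may fail with small probability? Throughout, $\Omega=\Omega_1\times\cdots\times\Omega_m$ is a product of probability spaces, $X$ is a measurable real function on $\Omega$, and $\mu=\mathbf E(X)$. Two points of $\Omega$ are *neighbors* if they differ in at most one coordinate. The inequality in question is the following.

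**Theorem 1.1 (McDiarmid [11])** *If $|X(\omega)-X(\omega')|\le\lambda/m$ for all neighbors $\omega,\omega'$, then every $\tau>0$ satisfies*
$$\Pr(X-\mu\ge\tau)\le\exp\left(-\frac{2\tau^2m}{\lambda^2}\right).$$

Motivated by the stability of learning algorithms [9], Kutin [8] relaxed the hypothesis in two ways.

**Note 1.2** We write $\xi$ and $\xi'$ for independent random points of $\Omega$, and identify $X$ with $X(\xi)$. The effect of resampling coordinate $k$ is
$$\Delta_k=X(\xi)-X(\xi_1,\dots,\xi_{k-1},\xi_k',\xi_{k+1},\dots,\xi_m).$$
The parameters $\lambda,K$ are positive, and $b,c,\delta$ are nonnegative. We read $\exp(-\tau^2/0)$ as $0$.

**Definition 1.3** The function $X$ is *strongly difference-bounded by* $(b,c,\delta)$ if there is a set $B\subseteq\Omega$ of probability at most $\delta$ such that, for all neighbors $\omega,\omega'$, the difference $|X(\omega)-X(\omega')|$ is at most $b$, and is at most $c$ when $\omega\notin B$.

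**Definition 1.4** The function $X$ is *weakly difference-bounded by* $(b,c,\delta)$ if $|X(\omega)-X(\omega')|\le b$ for all neighbors $\omega,\omega'$, and $\Pr(|\Delta_k|>c)\le\delta$ for each $k$.

The strong condition implies the weak one, since under it $|\Delta_k|>c$ forces $\xi\in B$. Kutin's main results are these.

**Theorem 1.5 (Kutin [8, Theorem 1.9])** *Suppose $X$ is strongly difference-bounded by $(b,\lambda/m,e^{-Km})$. For $0<\tau\le T_1$ and $m\ge M_1$,*
$$\Pr(|X-\mu|\ge\tau)\le4\exp\left(-\frac{\tau^2m}{8\lambda^2}\right).$$

**Theorem 1.6 (Kutin [8, Theorem 1.10])** *Suppose $X$ is weakly difference-bounded by $(b,\lambda/m,e^{-Km})$. For $0<\tau\le T_2$ and $m\ge M_2$,*
$$\Pr(|X-\mu|\ge\tau)\le4\exp\left(-\frac{\tau^2m}{40\lambda^2}\right).$$

**Note 1.7** The thresholds are those of [8, Note 1.11]:
$$\begin{aligned}
T_1&=2\lambda\sqrt K, & M_1&=\max\left\{\tfrac b\lambda,\ 3\left(\tfrac6K+3\right)\ln\left(\tfrac6K+3\right)\right\},\\
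T_2&=\min\left\{\tfrac{15\lambda}2,\ 4\lambda\sqrt K,\ \tfrac{\lambda^2K}b\right\}, & M_2&=\max\left\{\tfrac b\lambda,\ \lambda\sqrt{40},\ 3\left(\tfrac{24}K+3\right)\ln\left(\tfrac{24}K+3\right),\ \tfrac1\tau\right\}.
\end{aligned}$$

We obtain both theorems, with these thresholds, by substituting into one inequality.

**Theorem 1.8** *Suppose $X$ is weakly difference-bounded by $(b,c,\delta)$. For every $\tau>0$,*
$$\Pr(|X-\mu|\ge\tau)\le2\exp\left(-\frac{\tau^2}{8mc^2}\right)+\frac{2mb\delta}{\tau}.$$

In particular, the conclusion of Theorem 1.5 turns out to need only the weak hypothesis.

Kutin treats the two cases separately. For Theorem 1.5, he controls the conditional probability of $B$ as the coordinates are revealed, and then applies a theorem of McDiarmid [12] on conditional ranges. For Theorem 1.6, he first extends a moment generating function estimate and the martingale Bernstein inequality to allow rare large increments. He then checks the new hypotheses through two nested classifications into good and bad values. Kontorovich [7] names the complexity of this result as one reason to look for other tools.

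The later approaches we know do not recover Theorem 1.6.

- Warnke's typical bounded differences inequality [14, Theorem 2] refines the general form of Theorem 1.5. Its hypothesis is the strong one.
- Combes [4] gives a short argument by Lipschitz extension. The extension step needs a Lipschitz bound between all pairs of good points. Definitions 1.3 and 1.4 concern only neighbors, and a path between good points may cross the bad set.
- Rakhlin, Mukherjee and Poggio [13] handle an exceptional set through moment inequalities. For the parameters above, the estimate $\mathbf E|\Delta_k|^q\le c^q+b^q\delta$ gives $\|\Delta_k\|_q=O(c)$ only when $q=O(m/\ln m)$. A tail bound $e^{-\Omega(m)}$ by this route calls for $q$ of order $m$.
- Kontorovich [7], Maurer and Pontil [10], and Birrell [2] allow unbounded differences. They assume exponential moment bounds that hold conditionally on other coordinates, whereas the probability in Definition 1.4 is unconditional.

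**Remark 1.9** Our ingredients are classical. Writing martingale increments as averages of the $\Delta_k$ is familiar from the Efron–Stein inequality [3, Chapter 3]. The symmetry between $\xi_k$ and $\xi'_k$ is used for McDiarmid-type bounds in [7, 2]. Splitting a sum into a bounded part and a rare part is the truncation method, as in Fuk and Nagaev [5]. Our contribution is the order of the steps: we truncate $\Delta_k$ *before* conditioning. No conditional probability or conditional variance then has to be estimated.

Section 2 recalls two standard facts about martingales. Section 3 proves Theorems 1.8, 1.5 and 1.6. Section 4, which those proofs do not need, recovers Kutin's general inequalities. Section 5 poses two questions.

## 2 Preliminaries

### 2.1 Coordinate-dependent bounds

The proof is no longer if the parameters depend on the coordinate, so we allow this.

**Definition 2.1** The function $X$ is *weakly difference-bounded by* $(\{b_k\},\{c_k\},\{\delta_k\})$ if, for each $k$, changing coordinate $k$ alters $X$ by at most $b_k$, and $\Pr(|\Delta_k|>c_k)\le\delta_k$. It is *strongly difference-bounded by* $(\{b_k\},\{c_k\},\delta)$ if Definition 1.3 holds with the bounds $b_k,c_k$ for changes in coordinate $k$.

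Again the strong condition implies the weak one, with $\delta_k=\delta$. Either condition makes $X$ bounded, since any two of its values differ by at most $\sum_kb_k$. We put $\sigma^2=\sum_kc_k^2$.

### 2.2 Martingales

Let $\mathcal F_k$ be the $\sigma$-field generated by $\xi_1,\dots,\xi_k$, with $\mathcal F_0$ trivial. Conditioning the second term of $\Delta_k$ on $\mathcal F_k$ integrates $X$ over coordinates $k,\dots,m$. Thus $\mathbf E(\Delta_k\mid\mathcal F_k)=\mathbf E(X\mid\mathcal F_k)-\mathbf E(X\mid\mathcal F_{k-1})$, and summing gives
$$X-\mu=\sum_{k=1}^m\mathbf E(\Delta_k\mid\mathcal F_k).\tag{1}$$

We also use the Hoeffding–Azuma inequality in its most basic form, and include the usual proof.

**Lemma 2.2 (Hoeffding [6], Azuma [1])** *Let $S=\sum_{k=1}^mU_k$, where $U_k$ is $\mathcal F_k$-measurable, $|U_k|\le c_k$, and $\mathbf E(U_k\mid\mathcal F_{k-1})=0$. For real $h$ and $t>0$,*
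$$\mathbf E(e^{hS})\le e^{h^2\sigma^2/2}\qquad\text{and}\qquad\Pr(|S|\ge t)\le2e^{-t^2/(2\sigma^2)}.$$

**Proof:** Terms with $c_k=0$ vanish and can be ignored. For the others, convexity gives $e^{hU_k}\le\cosh(hc_k)+(U_k/c_k)\sinh(hc_k)$, so
$$\mathbf E(e^{hU_k}\mid\mathcal F_{k-1})\le\cosh(hc_k)\le e^{h^2c_k^2/2}.$$
Applying this for $k=m,\dots,1$ proves the first bound. The second follows from Markov's inequality with $h=\pm t/\sigma^2$. ■

## 3 Weakly difference-bounded functions

The idea of the paper is contained in the next lemma.

**Lemma 3.1** *Suppose $X$ is weakly difference-bounded by $(\{b_k\},\{c_k\},\{\delta_k\})$. Then $X-\mu=S+R$, where $S$ is as in Lemma 2.2 and $\mathbf E|R|\le\sum_kb_k\delta_k$.*

**Proof:** Let $G_k=\Delta_k$ if $|\Delta_k|\le c_k$, and $G_k=0$ otherwise. Put
$$U_k=\mathbf E(G_k\mid\mathcal F_k),\qquad S=\sum_kU_k,\qquad R=\sum_k\mathbf E(\Delta_k-G_k\mid\mathcal F_k).$$
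Then $X-\mu=S+R$ by (1), and $|U_k|\le c_k$.

Exchanging $\xi_k$ and $\xi'_k$ preserves the law of $(\xi,\xi')$ and fixes $\xi_1,\dots,\xi_{k-1}$. It changes the sign of $\Delta_k$, and hence of $G_k$. Therefore
$$\mathbf E(U_k\mid\mathcal F_{k-1})=\mathbf E(G_k\mid\mathcal F_{k-1})=0.$$

Finally, $|\Delta_k-G_k|$ is at most $b_k$, and is nonzero with probability at most $\delta_k$. So $\mathbf E|R|\le\sum_k\mathbf E|\Delta_k-G_k|\le\sum_kb_k\delta_k$. ■

**Proof of Theorem 1.8:** If $|X-\mu|\ge\tau$, then $|S|\ge\tau/2$ or $|R|\ge\tau/2$. By Lemma 2.2, the first event has probability at most $2\exp(-\tau^2/(8mc^2))$. By Markov's inequality, the second has probability at most $2mb\delta/\tau$. ■

It remains to insert Kutin's parameters.

**Corollary 3.2** *Suppose $X$ is weakly difference-bounded by $(b,\lambda/m,e^{-Km})$, and $m\ge M_1$. For every $\tau>0$,*
$$\Pr(|X-\mu|\ge\tau)\le2\exp\left(-\frac{\tau^2m}{8\lambda^2}\right)+e^{-Km/2}.\tag{2}$$

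**Proof:** If $\tau<2\lambda/m$, the first term on the right exceeds $2e^{-1/2}>1$, and there is nothing to prove. Otherwise $2mb/\tau\le m^2b/\lambda\le m^3$, so by Theorem 1.8 it suffices to check that $m^3\le e^{Km/2}$. Let $z=6/K+3$. Since $z\ge3$ and $m\ge3z\ln z$,
$$\ln m=\ln\frac m{z^2}+2\ln z\le\frac m{3z}+\frac{2m}{3z}=\frac mz\le\frac{Km}6.$$
■

**Proof of Theorem 1.5:** The strong hypothesis implies the weak one, so (2) holds. From $\tau\le2\lambda\sqrt K$ we get $\tau^2m/(8\lambda^2)\le Km/2$. The right side of (2) is therefore at most $3\exp(-\tau^2m/(8\lambda^2))$. ■

**Proof of Theorem 1.6:** Since $M_2\ge M_1$, (2) holds. From $\tau\le4\lambda\sqrt K$ we get $\tau^2m/(40\lambda^2)\le Km/2$. The right side of (2) is therefore at most $3\exp(-\tau^2m/(40\lambda^2))$. ■

**Remark 3.3** Four of the conditions in Note 1.7 were not used: $\tau\le15\lambda/2$, $\tau\le\lambda^2K/b$, $m\ge\lambda\sqrt{40}$ and $m\ge1/\tau$. In [8] they control the correction terms of the Bernstein-type bound. No such terms arise here, because the large differences are never exponentiated.

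## 4 The general inequalities

Kutin derives his main results from two inequalities with free parameters [8, Theorems 3.3 and 4.5]. To recover these with no loss in the constants, we combine $S$ and $R$ by a pointwise inequality in place of the union bound.

**Theorem 4.1** *Suppose $X$ is weakly difference-bounded by $(\{b_k\},\{c_k\},\{\delta_k\})$. For all $\tau,s>0$,*
$$\Pr(X-\mu\ge\tau)\le\exp\left(-\frac{\tau^2}{2(\sigma^2+s^2)}\right)+\frac1s\sum_kb_k\delta_k.$$

**Proof:** Take $S$ and $R$ from Lemma 3.1, set $h=\tau/(\sigma^2+s^2)$, and consider the nonnegative variable
$$W=\exp\left(h(S-\tau)+\frac{h^2s^2}2\right)+\frac{|R|}s.$$
We claim that $W\ge1$ whenever $S+R\ge\tau$. This is clear if $|R|\ge s$. If $|R|<s$, the exponent is at least
$$-h|R|+\frac{h^2s^2}2\ \ge\ -\frac{R^2}{2s^2}\ \ge\ -\frac{|R|}s,$$
and the claim follows from $e^z\ge1+z$. Hence, by Lemmas 2.2 and 3.1,
$$\Pr(X-\mu\ge\tau)\le\mathbf E(W)\le\exp\left(-h\tau+\frac{h^2(\sigma^2+s^2)}2\right)+\frac1s\sum_kb_k\delta_k.$$
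For our choice of $h$, this is the stated bound. ■

**Corollary 4.2** *Under the same hypothesis, let $\alpha_1,\dots,\alpha_m>0$ and $w=\sum_k\left(c_k^2+b_k^2\min\{\alpha_k,1\}^2\right)$. For every $\tau>0$,*
$$\Pr(X-\mu\ge\tau)\le\exp\left(-\frac{\tau^2}{2w}\right)+\sum_k\frac{\delta_k}{\alpha_k}.$$

**Proof:** For each $k$ with $\alpha_k>1$, replace $(c_k,\delta_k)$ by $(b_k,0)$. The hypothesis remains true. Let $s_0$ be the largest value of $b_k\alpha_k$ among the other indices, or $0$ if there are none. For $s>s_0$, the second term in Theorem 4.1, with the new parameters, is at most the original sum $\sum_k\delta_k/\alpha_k$. The new value of $\sigma^2$ satisfies $\sigma^2+s_0^2\le w$. Now let $s$ decrease to $s_0$. ■

**Corollary 4.3 (Kutin [8, Theorem 3.3])** *Suppose $X$ is strongly difference-bounded by $(\{b_k\},\{c_k\},\delta)$. For all positive $\tau$ and $\alpha_k$,*
$$\Pr(|X-\mu|\ge\tau)\le2\left(\exp\left(-\frac{\tau^2}{2\sum_k(c_k+b_k\alpha_k)^2}\right)+\delta\sum_k\frac1{\alpha_k}\right).$$

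**Proof:** Apply Corollary 4.2 to $X$ and $-X$ with $\delta_k=\delta$, and note that $w\le\sum_k(c_k+b_k\alpha_k)^2$. ■

**Corollary 4.4** *Suppose $X$ is weakly difference-bounded by $(\{b_k\},\{c_k\},\{\delta_k\})$. For all positive $\tau$, $\gamma_k$ and $\theta_k$,*
$$\Pr(X-\mu\ge\tau)\le\exp\left(-\frac{\tau^2}{2v}\right)+\sum_k\frac{\delta_k}{\gamma_k},\qquad\text{where }v=\sum_k\left((c_k+\theta_kb_k)^2+\frac{\gamma_kb_k^2}{\theta_k}\right).$$

**Proof:** Take $\alpha_k=\gamma_k$ in Corollary 4.2. For each $k$, either $\theta_k\ge\gamma_k$ or $\gamma_k/\theta_k>1$. In both cases $\min\{\gamma_k,1\}^2\le\theta_k^2+\gamma_k/\theta_k$, so $w\le v$. ■

**Remark 4.5** Corollary 4.4 implies [8, Theorem 4.5]. That theorem is the same statement with $-\tau^2/(2v)$ replaced by the larger exponent
$$-\frac{\tau^2}{2v\left(1+\frac{d\tau}{3v}\right)}+\left(1+\frac{d\tau}v\right)^{D/d}\sum_k\frac{\gamma_k}{\theta_k},$$
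where $d=\max_k(c_k+\theta_kb_k)$ and $D=\max_kb_k$. The versions used in learning theory [8, Theorems 3.6 and 4.8] come from particular choices of $\alpha_k$, $\gamma_k$ and $\theta_k$. Kutin's separate elementary bounds for $c=0$ [8, Section 5] are not among the results we reprove.

## 5 Open questions

**Question 5.1** Does Theorem 4.1 hold with $\sigma^2/4$ in place of $\sigma^2$, if its second term is multiplied by an absolute constant?

When every $\delta_k$ is zero, letting $s\to0$ gives Azuma's exponent $\tau^2/(2\sigma^2)$. McDiarmid's exponent is four times as large.

**Question 5.2** Is there an equally short argument for a Bernstein-type bound, in which the variances of the $\Delta_k$ enter the exponent?

Kutin [8, Question 6.1] asks for concentration bounds in terms of the distributions of the $|\Delta_k|$. Our proof gives one such bound. It uses $b_k$ and $\delta_k$ only for integrability and to estimate $\mathbf E|\Delta_k-G_k|$. So Theorem 4.1 holds for every integrable $X$ and all $c_k\ge0$, with $b_k\delta_k$ replaced by $\mathbf E\left(|\Delta_k|\mathbf 1_{\{|\Delta_k|>c_k\}}\right)$. The exponent, however, still depends on the truncation levels $c_k$.

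## References

[1] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3):357–367, 1967.

[2] J. Birrell. A generalized McDiarmid inequality: non-uniform unbounded differences and sample reuse. arXiv:2610.17159, 2026.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[4] R. Combes. An extension of McDiarmid's inequality. In *ISIT*, 2024. arXiv:1511.05240.

[5] D. Kh. Fuk and S. V. Nagaev. Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications*, 16(4):643–660, 1971.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[7] A. Kontorovich. Concentration in unbounded metric spaces and algorithmic stability. In *ICML*, 2014. arXiv:1309.1007.

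[8] S. Kutin. Extensions to McDiarmid's inequality when differences are bounded with high probability. Technical report, Department of Computer Science, The University of Chicago, April 2002.

[9] S. Kutin and P. Niyogi. Almost-everywhere algorithmic stability and generalization error. In *UAI*, 2002. arXiv:1301.0579.

[10] A. Maurer and M. Pontil. Concentration inequalities under sub-Gaussian and sub-exponential conditions. In *NeurIPS*, 2021.

[11] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics, 1989*, pages 148–188. Cambridge University Press, 1989.

[12] C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*, pages 195–248. Springer, 1998.

[13] A. Rakhlin, S. Mukherjee, and T. Poggio. Stability results in learning theory. *Analysis and Applications*, 3(4):397–417, 2005.

[14] L. Warnke. On the method of typical bounded differences. *Combinatorics, Probability and Computing*, 25(2):269–299, 2016. Theorem numbers refer to arXiv:1212.5796.
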